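\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\RE}{{\rm RE}}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\hS}{\widehat S}
\newcommand{\hA}{\widehat A}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\tg}{\widetilde\gamma}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{$\phi$-PCA in High Dimensions: The Exact Efficiency for Any Number of Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
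\maketitle

\begin{abstract}
The $\phi$-PCA method of Hung, Jou, Huang and Eguchi (2025) splits $n$ observations of dimension $p$ into $m$ blocks and applies principal component analysis (PCA) to a generalized mean of the block covariance matrices. It is known to be as efficient as standard PCA when $p$ and $m$ are fixed, and the high-dimensional case was left open. We find the exact asymptotic efficiency of its leading eigenvectors in a spiked model with symmetric sub-Gaussian scores, for bounded or diverging $m$. For nonlinear rules such as the harmonic and geometric means, efficiency is preserved if and only if $|\log(mp/n)|\to\infty$. The sufficiency part extends to general covariance matrices. When $m$ is fixed and $p$ is proportional to $n$, we derive the phase transition of $\phi$-PCA and show that it misses some spikes that PCA detects. When $m\to\infty$ and $mp/n\to y\in(0,\infty)$, the efficiency is an explicit squared correlation. For the harmonic mean with a vanishing ridge it is $1-\min(y,1/y)$, whereas a ridge equal to the noise variance keeps it above $0.82$ for every $y$.

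\noindent\textbf{Key words:} efficiency; free probability; harmonic mean; PCA; phase transition; random partition; spiked model.
\end{abstract}

\section{Introduction}\label{sec.intro}

Protecting principal component analysis (PCA) against outliers usually costs some accuracy on clean data. Hung, Jou, Huang and Eguchi (2025), hereafter HJHE, proposed a way to avoid this cost. Their $\phi$-PCA divides a sample of size $n$ into $m$ blocks, averages a matrix function $\phi$ of the block covariance matrices, and takes the eigenvectors of the average. Their Theorem~1 states that the result has the asymptotic distribution of standard PCA, whatever $(m,\phi)$ is. On this basis they choose $(m,\phi)$ for robustness, and recommend the harmonic mean (HM-PCA) with $m=\lfloor\sqrt n\rfloor$. That theorem keeps both $m$ and the dimension $p$ fixed. It covers neither the recommended $m$ nor the case in which $p$ exceeds the block size, as it does in their numerical studies. HJHE name the high-dimensional theory as an open problem.

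Some particular aggregation rules have been studied in high dimensions. Lodhia (2021) found the limiting spectrum of the harmonic mean of invertible Wishart matrices. Lodhia, Levin and Levina (2022), the work closest to ours, added a single spike and showed that the harmonic mean of two such matrices does not improve eigenvector recovery. Hung, Yeh and Huang (2024) analyzed product-PCA, a two-block method outside the $\phi$-PCA family. For the average of local eigenprojections, Fan et al.\ (2019) obtained error rates. Li, Zhang and Zhou (2025) computed the efficiency of that average, letting first $p$ and then $m$ diverge, for spikes that are detectable within each block. None of these results treats a general $\phi$ or says for which sequences $(n,p,m)$ the efficiency theorem of HJHE remains true.

We show that the answer depends on the ratio $mp/n$ of the dimension to the block size, and that the dependence is not monotone. The contributions are the following.
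\begin{itemize}
\item[(i)] We prove that $\phi$-PCA is asymptotically equivalent to PCA when the blocks are either much larger or much smaller than the effective dimension. The covariance matrix is general (Theorem~\ref{thm.equiv}).
\item[(ii)] In the spiked model with fixed $m$ and $p/n\to c>0$, we find the limits of the leading eigenvalues and eigenvector angles for a general $\phi$. The detection threshold of a non-affine rule is strictly above that of PCA (Theorem~\ref{thm.phase}).
\item[(iii)] Our main result gives the exact efficiency in the spiked model for every growth rate of $m$, and hence a necessary and sufficient condition for no loss (Theorem~\ref{thm.main}). For HM-PCA it has a closed form (Corollary~\ref{cor.hm}).
\end{itemize}

Section~\ref{sec.frame} sets up the problem and treats the cases without loss. Section~\ref{sec.exact} gives the exact efficiency, and Section~\ref{sec.hm} applies it to HM-PCA. Section~\ref{sec.conc} discusses the scope of the results. The Appendix contains the proofs.

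\section{The $\bm\phi$-PCA Framework with Diverging $\bm p$ and $\bm m$}\label{sec.frame}

Let $X\in\real^p$, $p\ge2$, have known mean zero and covariance matrix $\Sigma=\Gamma\Lambda\Gamma^\top$, where $\Gamma=[\gamma_1,\ldots,\gamma_p]$ is orthogonal and $\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_p)$ has decreasing entries. A random sample of size $n=mb$ is divided, independently of the data, into $m$ blocks of size $b$. Let $\hS_k$ be the average of $XX^\top$ over block $k$, and put
\[
\hS=\frac1m\sum_{k=1}^m\hS_k,\qquad \hA=\frac1m\sum_{k=1}^m\phi(\hS_k),\qquad \widehat\Sigma_\phi=\phi^{-1}(\hA).
\]
The ordered eigenpairs of $\widehat\Sigma_\phi$ are denoted by $(\hl_j,\hg_j)$, and those of $\hS$ by $(\tl_j,\tg_j)$. These are the $\phi$-PCA and PCA estimates. Angles between vectors are taken in $[0,\pi/2]$.

We first record how far the theorem of HJHE extends in its original setting.

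\begin{prop}[Fixed dimension]\label{prop.fixed}
Fix the law of $X$, with $\E\|X\|^4<\infty$ and distinct positive eigenvalues. Let $\phi\in C^2(0,\infty)$ have a nonvanishing derivative. If $m=o(\sqrt n)$, then $\sqrt n(\widehat\Sigma_\phi-\hS)\pto0$, so the eigenvalues and eigenvectors of $\phi$-PCA and PCA have the same normal limit. This conclusion fails for Gaussian data when $\phi(u)=u^{-1}$ and $m=\sqrt n$.
\end{prop}

The failure at $m=\sqrt n$ comes from a bias in the eigenvalues. The eigenvectors tolerate much larger $m$. We study them under two conditions, allowing $p$, $m$ and $\Sigma$ to depend on $n$.
\begin{itemize}
\item[(C1)] $X=\Gamma\Lambda^{1/2}Z$, where the entries of $Z$ are independent copies of a fixed symmetric sub-Gaussian variable with variance one.
\item[(C2)] $\phi\in C^2[0,\infty)$ is fixed, $\phi(0)=0$, $\phi'>0$, and $u\phi'(u)\le K\phi(u)$ for some $K\ge1$.
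\end{itemize}
An affine change of $\phi$ leaves $\widehat\Sigma_\phi$ unchanged. Hence (C2) covers $(u+\epsilon)^\beta$ for all $\beta\ne0$ and $\log(u+\epsilon)$, with any fixed ridge $\epsilon>0$. The logarithm and the powers with $\beta\le1$ are concave after this normalization. Two ratios govern the results:
\[
c_n=\tr(\Sigma)/n,\qquad y_n=\tr(\Sigma)/b=mc_n .
\]

\begin{thm}[Equivalence with PCA for large and for small blocks]\label{thm.equiv}
Assume (C1)--(C2), let $\lambda_1$ and $c_n$ be bounded, and fix $j$. Suppose that a positive constant separates $\lambda_j$ from the other eigenvalues of $\Sigma$ and, with probability tending to one, separates $\tl_j$ from the other eigenvalues of $\hS$. If $y_n\to0$ or $y_n\to\infty$, then
\[
\sin\angle(\hg_j,\tg_j)=o_P(\sqrt{c_n}).
\]
Moreover, $\hl_j-\tl_j\pto0$ if $y_n\to0$, and $y_n\phi(\hl_j)/\phi(y_n)-\tl_j\pto0$ if $y_n\to\infty$.
\end{thm}

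The separation of $\tl_j$ follows from that of $\lambda_j$ when $c_n\to0$. For fixed $\Sigma$, Theorem~\ref{thm.equiv} shows that $\hg_j$ has the normal limit of $\tg_j$ for every $m=o(n)$. The two cases hold for different reasons. When $y_n\to0$, a typical $\hS_k$ is close to $\Sigma$, and $\phi$ can be linearized. When $y_n\to\infty$, a typical $\hS_k$ is close to $y_n$ times a projection, and $\phi$ only rescales it.

\section{The Exact Efficiency of $\bm\phi$-PCA}\label{sec.exact}

To describe what happens between these cases, we use the spiked model.
\begin{itemize}
\item[(C3)] $p\to\infty$ and $\lambda_1>\cdots>\lambda_r>1=\lambda_{r+1}=\cdots=\lambda_p$, with $r$ and $\lambda_1,\ldots,\lambda_r$ fixed.
\end{itemize}
Now $c_n\sim p/n$ and $y_n\sim mp/n$. Write $\theta_j=\lambda_j-1$. For $y\in(0,\infty)$, let $t(s)=(1+s)(1+y/s)$, and let $\nu_0$ be the Marchenko--Pastur law with mean one and variance $y$. It includes an atom at zero when $y>1$, and its upper edge is $t_0=t(\sqrt y)$. For $1\le j\le r$, define
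\begin{equation}\label{nu}
\nu_j=L_j\,\nu_0+\frac{(\theta_j^2-y)_+}{\theta_j(\theta_j+y)}\,\delta_{t(\theta_j)},
\qquad
L_j(x)=\left\{1-\frac{\theta_j(x-\lambda_j)}{y\lambda_j}\right\}^{-1}.
\end{equation}
This is the limiting spectral measure of one block in the direction $\gamma_j$; see Noiry (2021). Let $t_j$ be the largest point of its support. We write $\E_j$, $\var_j$ and $\cov_j$ for moments of functions of $x\sim\nu_j$.

\subsection{The phase transition for a fixed partition size}

Fix $m\ge2$. For $0\le j\le r$ and $\omega>\phi(t_j)$, let
\[
f_\omega(x)=\frac1{\omega-\phi(x)},\quad G_j(\omega)=\E_jf_\omega,\quad
v_j(\omega)=\frac{\var_j(f_\omega)}{G_j(\omega)^2},\quad
H(\omega)=m\omega-\frac{m-1}{G_0(\omega)}.
\]
We show in the Appendix that $(m-1)v_0(\omega)=1$ has a unique solution $\omega_*>\phi(t_0)$.

\begin{thm}[Phase transition of $\phi$-PCA]\label{thm.phase}
Assume (C1)--(C3), fix $m\ge2$, and let $p/n\to c\in(0,\infty)$ and $y=mc$. Let $j\le r$, and suppose that $j=1$ or that $\phi$ is concave. The equation
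\begin{equation}\label{root}
(m-1)G_j(\omega)=mG_0(\omega),\qquad \omega>\max\{\omega_*,\phi(t_j)\},
\end{equation}
has at most one solution $\omega_j$.
\begin{enumerate}
\item If $\omega_j$ exists, then
\[
m\phi(\hl_j)\pto H(\omega_j),\qquad
\tan^2\angle(\hg_j,\gamma_j)\pto\frac{m\,v_j(\omega_j)}{1-(m-1)v_0(\omega_j)}<\infty .
\]
\item If $\omega_j$ does not exist, then $m\phi(\hl_j)\pto H(\omega_*)$ and $\hg_j^\top\gamma_j\pto0$.
\item If $\phi$ is not affine on the support of $\nu_0$, there is $\delta=\delta(\phi,m,c)>0$ such that $\omega_j$ does not exist whenever $\theta_j\le\sqrt c+\delta$.
\end{enumerate}
\end{thm}

Standard PCA has a nonzero limiting overlap with $\gamma_j$ as soon as $\theta_j>\sqrt c$ (Paul, 2007). Part~3 therefore gives an interval of spikes on which PCA is informative while the $\phi$-PCA estimate is asymptotically orthogonal to the truth. This happens on clean data, already with two blocks.

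\begin{rmk}
Concavity is used only to show that each spike produces at most one isolated eigenvalue, so that the $j$th eigenvalue belongs to the $j$th spike. In the language of free probability, (\ref{root}) locates an atom of a conditionally free convolution (Bo\.zejko, Leinert and Speicher, 1996). C\'ebron, Dahlqvist and Gabriel (2022) and C\'ebron and Gilliers (2022) showed that such convolutions arise from randomly rotated matrices. Locating outliers through subordination is an idea of Belinschi et al.\ (2017) and the work cited there. We derive the formulas needed here directly.
\end{rmk}

\subsection{The relative efficiency for an arbitrary partition size}

Define the relative efficiency of $\phi$-PCA in estimating $\gamma_j$ by
\[
\RE_j=\frac{\tan^2\angle(\tg_j,\gamma_j)}{\tan^2\angle(\hg_j,\gamma_j)} .
\]
When both estimates are consistent, this is asymptotically the ratio of their squared errors.

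\begin{thm}[Exact efficiency of $\phi$-PCA]\label{thm.main}
Assume (C1)--(C3). Let $j\le r$, and suppose that $j=1$ or that $\phi$ is concave. Let $m=m_n\ge2$ and $p/n\to c\in[0,\theta_j^2)$. If $mp/n\to y\in[0,\infty]$, then $\RE_j\pto e_j$, where $e_j$ is as follows.
\begin{enumerate}
\item If $y=0$ or $y=\infty$, then $e_j=1$.
\item If $0<y<\infty$ and $c=0$, so that $m\to\infty$, then
\begin{equation}\label{corr}
e_j=\frac{\cov_j\{x,\phi(x)\}^2}{\var_j(x)\,\var_j\{\phi(x)\}} .
\end{equation}
\item If $0<y<\infty$ and $c>0$, so that eventually $m=y/c$, then
\[
e_j=\frac{c\lambda_j}{\theta_j^2-c}\cdot\frac{1-(m-1)v_0(\omega_j)}{m\,v_j(\omega_j)}
\]
when (\ref{root}) has a solution, and $e_j=0$ otherwise.
\end{enumerate}
In cases 2 and 3, $e_j\le1$, with equality if and only if $\phi$ is affine on the support of $\nu_j$. Consequently, if $\phi$ is not affine on any interval, then whether or not $mp/n$ converges,
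\[
\RE_j\pto1\quad\Longleftrightarrow\quad|\log(mp/n)|\to\infty .
\]
\end{thm}

Theorem~\ref{thm.main} has two consequences for the design of $\phi$-PCA with a nonlinear rule.
\begin{itemize}
\item When $p$ is proportional to $n$, every fixed $m\ge2$ loses efficiency. Every diverging $m$ preserves it, however slowly $m$ grows.
\item With $m=\sqrt n$, efficiency is preserved for $p\ll\sqrt n$ and for $p\gg\sqrt n$. It is lost when $p$ is of order $\sqrt n$.
\end{itemize}

\begin{rmk}
Formula (\ref{corr}) does not require the spike to be detectable within a block. If it is, that is, if $\theta_j^2>y$, one may formally take $\phi$ to be the indicator of the atom at $t(\theta_j)$. Then (\ref{corr}) equals $1-y/\theta_j^2$, the efficiency found by Li, Zhang and Zhou (2025, Theorem~3) for averaged eigenprojections with $r=1$. This $\phi$ violates (C2), so the agreement serves only as a check.
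\end{rmk}

\section{Insights into the Efficiency of HM-PCA}\label{sec.hm}

\subsection{Closed forms}

\begin{cor}[Efficiency of HM-PCA]\label{cor.hm}
Assume (C1) and (C3), and let $j\le r$.
\begin{enumerate}
\item Let $\phi(u)=(u+\epsilon)^{-1}$ with $\epsilon>0$. If $m\to\infty$ and $mp/n\to y\in(0,\infty)$, then for every spike size
\begin{equation}\label{hm}
\RE_j\pto e(y,\epsilon)=1-\frac{4y}{\big\{1+y+\epsilon+\sqrt{(1+y+\epsilon)^2-4y}\big\}^2}.
\end{equation}
Moreover, $\lim_{\epsilon\downarrow0}e(y,\epsilon)=1-\min(y,1/y)$, and
\begin{equation}\label{worst}
\min_{y>0}e(y,\epsilon)=1-\big(\sqrt{1+\epsilon}-\sqrt\epsilon\big)^2 .
\end{equation}
\item Let $\phi(u)=u^{-1}$. If $m\ge2$ is fixed and $p/n\to c\in(0,1/m)$, then
\[
\cot^2\angle(\hg_j,\gamma_j)\pto\frac{\big[\theta_j^2\{1-(m-1)c\}-c\big]_+}{c\lambda_j}.
\]
\end{enumerate}
\end{cor}

The limit in part~2 is that of standard PCA with $n-(m-1)p$ observations, so each additional block costs $p$ observations. For $m=2$ the threshold is $\theta_j^2=c/(1-c)$, which is the value that appears in Lodhia, Levin and Levina (2022).

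\subsection{Determination of the ridge $\bm\epsilon$}

HJHE introduce the ridge for numerical stability and set it to $10^{-8}$ times the average sample eigenvalue. By (\ref{hm}), the ridge also controls efficiency. Since $e(1,10^{-8})\approx2\times10^{-4}$, a ridge of this size loses almost all efficiency when the block size equals the dimension. A ridge comparable to the noise variance, which is one in (C3), prevents this. By (\ref{worst}), the efficiency for diverging $m$ is at least $2\sqrt2-2>0.82$ for all $y$ when $\epsilon=1$, and at least $0.95$ when $\epsilon=5$.

\section{Conclusions}\label{sec.conc}

We have determined when the efficiency of $\phi$-PCA survives the growth of the dimension and of the number of partitions. It survives when the block size and the dimension have different orders. Otherwise a nonlinear rule loses efficiency, by the amount given in Theorem~\ref{thm.main}.

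The results have three limitations. First, apart from Proposition~\ref{prop.fixed}, they use independent symmetric sub-Gaussian scores, which is more than the fixed-dimensional theorem needs. Second, the exact formulas assume equal noise eigenvalues, although Theorem~\ref{thm.equiv} does not. Third, in high dimensions we obtain the limits of the eigenvalues but not their fluctuations. All statements concern clean data. The effect of a larger ridge on ordering-robustness is a separate question.

\section*{References}
\begin{description}
\item Anderson, G. W., Guionnet, A., and Zeitouni, O. (2010). {\it An Introduction to Random Matrices}. Cambridge University Press.
\item Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. {\it Annals of Probability}, 21, 1275--1294.
\item Belinschi, S. T., Bercovici, H., Capitaine, M., and F\'evrier, M. (2017). Outliers in the spectrum of large deformed unitarily invariant models. {\it Annals of Probability}, 45, 3571--3625.
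\item Bo\.zejko, M., Leinert, M., and Speicher, R. (1996). Convolution and limit theorems for conditionally free random variables. {\it Pacific Journal of Mathematics}, 175, 357--388.
\item Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. {\it Geometric and Functional Analysis}, 34, 1734--1838.
\item C\'ebron, G., Dahlqvist, A., and Gabriel, F. (2022). Freeness of type $B$ and conditional freeness for random matrices. arXiv:2205.01926.
\item C\'ebron, G. and Gilliers, N. (2022). Asymptotic cyclic-conditional freeness of random matrices. arXiv:2207.06249.
\item Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. {\it Annals of Statistics}, 47, 3009--3031.
\item Fan, Z., Sun, Y., and Wang, Z. (2021). Principal components in linear mixed models with general bulk. {\it Annals of Statistics}, 49, 1489--1513.
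\item Haagerup, U. and Thorbj\o rnsen, S. (2005). A new application of random matrices: ${\rm Ext}(C^*_{\rm red}(F_2))$ is not a group. {\it Annals of Mathematics}, 162, 711--775.
\item Hung, H., Jou, Z. Y., Huang, S. Y., and Eguchi, S. (2025). The $\phi$-PCA framework: A unified and efficiency-preserving approach with robust variants. arXiv:2510.13159.
\item Hung, H., Yeh, C. C., and Huang, S. Y. (2024). On the asymptotic properties of product-PCA under the high-dimensional setting. arXiv:2407.19725.
\item Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. {\it Bernoulli}, 23, 110--133.
\item Lehner, F. (2001). On the computation of spectra in free probability. {\it Journal of Functional Analysis}, 183, 451--471.
\item Li, Z., Zhang, X., and Zhou, W. (2025). Few-round distributed principal component analysis: Closing the statistical efficiency gap by consensus. arXiv:2503.03123.
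\item Lodhia, A. (2021). Harmonic means of Wishart random matrices. {\it Random Matrices: Theory and Applications}, 10. arXiv:1905.02357.
\item Lodhia, A., Levin, K., and Levina, E. (2022). Matrix means and a novel high-dimensional shrinkage phenomenon. {\it Bernoulli}, 28, 2578--2605.
\item Male, C. (2012). The norm of polynomials in large random and deterministic matrices. {\it Probability Theory and Related Fields}, 154, 477--532.
\item Noiry, N. (2021). Spectral measures of spiked random matrices. {\it Journal of Theoretical Probability}, 34, 923--952.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\it Statistica Sinica}, 17, 1617--1642.
\item Voiculescu, D. (1986). Addition of certain non-commuting random variables. {\it Journal of Functional Analysis}, 66, 323--346.
\end{description}

\appendix
\section{Appendix: Proofs}

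By orthogonal equivariance we take $\Gamma=I$, so that the $\gamma_i$ are coordinate vectors. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes a constant that may change. Under (C2), the ordered eigenpairs of $\hA$ are $(\phi(\hl_j),\hg_j)$. Integrating $\phi'/\phi\le K/u$ gives
\begin{equation}\label{growth}
\min(1,s)^K\le\phi(su)/\phi(u)\le\max(1,s)^K,\qquad s,u>0 .
\end{equation}
In particular, $\phi$ and $\phi'$ grow at most polynomially. Under (C1), changing the sign of one coordinate preserves the law of the data. Hence $\E\phi(\hS_k)$ is diagonal. This symmetry argument is taken from Fan et al.\ (2019).

\subsection{Two elementary lemmas}

\begin{lem}\label{lem.pert}
Let $D$ be diagonal. Suppose that $D_{jj}$ is its $j$th largest diagonal entry and has distance at least $\Delta$ from the others. Let $M$ be symmetric with $\|M-D\|=\delta\le\Delta/4$. Then the $j$th eigenvector of $M$ is proportional to $\gamma_j+u$, where $u\perp\gamma_j$ and
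\[
\|u-u^0\|\le\frac{4\delta}{\Delta}\|u^0\|,\qquad u^0=\sum_{i\ne j}\frac{M_{ij}}{D_{jj}-D_{ii}}\gamma_i .
\]
\end{lem}

\begin{proof}
Let $\mu$ be the $j$th eigenvalue of $M$, and let a prime denote deletion of row and column $j$. By Weyl's inequality, $\mu-M'=D_{jj}-D'+F$ with $\|F\|\le2\delta$. Thus $\|(\mu-M')^{-1}\|\le2/\Delta$. The eigenvector equation gives $u=(\mu-M')^{-1}(M_{ij})_{i\ne j}=u^0-(\mu-M')^{-1}Fu^0$.
\end{proof}

Note that $\tan\angle(\gamma_j+u,\gamma_j)=\|u\|$ and $\sin\angle(\gamma_j+u,\gamma_j+\tilde u)\le\|u-\tilde u\|$.

\begin{lem}\label{lem.nu}
Let $g_j(t)=\E_j(t-x)^{-1}$, and write $(\lambda,\theta)=(\lambda_j,\theta_j)$.
\begin{itemize}
\item[(a)] $\nu_j$ is a probability measure. If $|s|>\sqrt y$ and $t(s)$ is outside its support, then
\begin{equation}\label{stieltjes}
g_j(t(s))=\frac{s}{(s+y)(s-\theta)} .
\end{equation}
\item[(b)] On $L^2(\nu_0)$, let $w$ be multiplication by $x$ and let $d=I+(\sqrt\lambda-1)\langle1,\cdot\rangle1$. The constant function $1$ is cyclic for $dwd$ and has spectral measure $\nu_j$.
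\item[(c)] $\E_jx=\lambda$ and $\var_j(x)=y\lambda$. For continuous $f$, $\E_jf-\E_0f=\theta\,\cov_j(x,f)/(y\lambda)$.
\item[(d)] Let $1\le i<j$, or let $i\ge1$ and $j=0$. If $f$ is strictly increasing on $[0,t_i]$, then $\E_if>\E_jf$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The Marchenko--Pastur equation gives $g_0(t(s))=1/(s+y)$ for $|s|>\sqrt y$, and by monotone convergence for $s=\sqrt y$. We have $L_j(x)=(y\lambda/\theta)/\{t(\theta)-x\}$ and $t(\theta)=t(y/\theta)$. So $\E_0L_j$ equals $1$ if $\theta\le\sqrt y$, and $y\lambda/\{\theta(\theta+y)\}$ otherwise. In both cases $\nu_j$ has mass one. Partial fractions give
\[
g_j(t(s))=\frac{1-y\lambda/\{\theta(s+y)\}}{t(s)-t(\theta)},\qquad
t(s)-t(\theta)=\frac{(s-\theta)(s\theta-y)}{s\theta}.
\]
This is (\ref{stieltjes}); the value $s=y/\theta$ is covered by continuity.

(b) The vectors $(dwd)^k1$ are polynomials of exact degree $k$, so $1$ is cyclic. By Schur's formula, $\langle1,(t-dwd)^{-1}1\rangle^{-1}=t-\lambda\{t-1/g_0(t)\}$ for large $t$. At $t=t(s)$ this is $(1+y/s)(s-\theta)$, in agreement with (\ref{stieltjes}).

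(c) The affine function $1/L_j$ vanishes at $t(\theta)$. Hence
\begin{equation}\label{tilt}
\nu_0(dx)=\left\{1-\frac{\theta(x-\lambda)}{y\lambda}\right\}\nu_j(dx).
\end{equation}
Integrate $1$, $x$ and $f$ against this identity.

(d) For $j=0$ read $\lambda_j=1$ and $L_j=1$. We have
\[
1/L_i-1/L_j=(\lambda_i-\lambda_j)\{1-x/(\lambda_i\lambda_j)\}/y .
\]
If $\theta_j\le\sqrt y$, put $x_0=\min(\lambda_i\lambda_j,t_0)$. Otherwise $\lambda_i\lambda_j>t_0$ and $t_i>t_j$, and we put $x_0=t_j$. In both cases $\nu_i-\nu_j$ is a nonzero signed measure of total mass zero, nonpositive on $[0,x_0]$ and nonnegative on $(x_0,\infty)$. Integrate $f-f(x_0)$ against it.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.fixed}}

Since $\E\sum_k\|\hS_k-\Sigma\|^2=O(m^2/n)\to0$, all $\hS_k$ lie in any given neighborhood of $\Sigma$ with probability tending to one. The eigenvalues of $\Sigma$ are simple, so $M\mapsto\phi(M)$ is a $C^2$ diffeomorphism near $\Sigma$. Expand $\phi(\hS_k)$ and $\phi(\hS)$ about $\Sigma$. The linear terms cancel in $\hA-\phi(\hS)$, which leaves
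\[
\|\hA-\phi(\hS)\|\le\frac Cm\sum_k\|\hS_k-\Sigma\|^2=O_P(m/n)=o_P(n^{-1/2}).
\]
Applying $\phi^{-1}$ proves the first claim.

For Gaussian data, $\E\hS_k^{-1}=b\Sigma^{-1}/(b-p-1)$, and the entries of $\hS_k^{-1}$ have variance $O(1/b)$. If $m=b=\sqrt n$, then $\sqrt n(\widehat\Sigma_\phi^{-1}-\Sigma^{-1})$ has bounded variance and its mean tends to $(p+1)\Sigma^{-1}$. By uniform integrability it cannot have a centered limit. By the delta method, neither can the standardized eigenpairs. \qed

\subsection{Proof of Theorem~\ref{thm.equiv}}

By Koltchinskii and Lounici (2017, Theorem~9), for $t\ge1$ we have $\|\hS_1-\Sigma\|\le C\lambda_1(\sqrt\rho+\rho)$ with probability at least $1-e^{-t}$, where $\rho=\{\tr(\Sigma)/\lambda_1+t\}/b$. Thus, for each $q\ge1$,
\begin{equation}\label{KL}
(\E\|\hS_1-\Sigma\|^q)^{1/q}\le C_q(\sqrt{y_n}+y_n),\qquad \|\hS-\Sigma\|=O_P(\sqrt{c_n}).
\end{equation}
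In each case below we construct independent, identically distributed remainders $R_k$ with diagonal mean and $\E\|R_1\gamma_j\|^2=o(y_n)$. Their average $\bar R$ then satisfies
\begin{equation}\label{avg}
\E\sum_{i\ne j}\bar R_{ij}^2\le m^{-1}\E\|R_1\gamma_j\|^2=o(c_n).
\end{equation}

\medskip\noindent\textbf{The case $y_n\to0$.}
Choose a compactly supported $\chi\in C^2(\real)$ equal to $\phi$ on $[0,1+\sup_n\lambda_1]$, and write $\chi(u)=\int e^{\mathrm itu}\widehat\chi(t)\,dt$. As $(1+t^2)\widehat\chi\in L^2$, the Cauchy--Schwarz inequality gives $\int(1+|t|^{5/4})|\widehat\chi|<\infty$. Let $F$ be symmetric. By Duhamel's formula, the term of $e^{\mathrm it(\Lambda+F)}$ that is linear in $F$ has norm at most $|t|\|F\|$. The remainder after this term has norm at most $\min(2|t|\|F\|,t^2\|F\|^2/2)\le2(|t|\|F\|)^{5/4}$. Integration in $t$ gives
\[
\|\mathcal D(F)\|\le C\|F\|,\qquad
\|\chi(\Lambda+F)-\chi(\Lambda)-\mathcal D(F)\|\le C\|F\|^{5/4},
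\]
where $\mathcal D$ multiplies $F_{il}$ by the divided difference of $\phi$ at $(\lambda_i,\lambda_l)$.

Put $F_k=\hS_k-\Lambda$ and $R_k=\phi(\hS_k)-\phi(\Lambda)-\mathcal D(F_k)$. Use the last display when $\|F_k\|\le1$ and (\ref{growth}) otherwise. This gives $\|R_k\|\le C(\|F_k\|^{5/4}+\|F_k\|^{K+1})$, so $\E\|R_k\|^2=o(y_n)$ by (\ref{KL}). It follows that $\|\hA-\phi(\Lambda)\|\pto0$, which gives the eigenvalue claim. For $i\ne j$,
\[
\frac{\hA_{ij}}{\phi(\lambda_j)-\phi(\lambda_i)}=\frac{\hS_{ij}}{\lambda_j-\lambda_i}+\frac{\bar R_{ij}}{\phi(\lambda_j)-\phi(\lambda_i)},
\]
and the denominators are bounded away from zero. Apply Lemma~\ref{lem.pert} to $(\hA,\phi(\Lambda))$ and to $(\hS,\Lambda)$. The eigenvector claim follows from (\ref{KL}) and (\ref{avg}).

\medskip\noindent\textbf{The case $y_n\to\infty$.}
The nonzero eigenvalues of $\hS_k/y_n$ are those of the $b\times b$ matrix $M_k=\sum_i\lambda_iz_iz_i^\top/\tr(\Sigma)$, where $z_i\in\real^b$ contains the $i$th standardized scores of block $k$. Let $\delta_k=\|M_k-I\|$. Apply Bernstein's inequality to $u^\top(M_k-I)u$, for $u$ in a $1/4$-net of the unit sphere. Since $\lambda_1$ is bounded and $\tr(\Sigma)=by_n$,
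\[
P(\delta_k>t)\le2\cdot9^b\exp\{-by_n\min(t,t^2)/C\}.
\]
So for large $n$ every moment of $\delta_k$ is bounded, and the event $\mathcal B_k=\{\delta_k>y_n^{-1/4}\}$ has probability at most $2\exp(-\sqrt{y_n}/C)$.

Put $R_k=y_n\phi(\hS_k)/\phi(y_n)-\hS_k$. This is a function of $\hS_k$ that vanishes on its kernel. Off $\mathcal B_k$, (\ref{growth}) gives
\[
\pm R_k\preceq Cy_n^{-1/4}\hS_k,\qquad R_k^2\preceq Cy_n^{1/2}\hS_k .
\]
It also gives $\|R_k\|\le2y_n(1+\delta_k)^K$ always, so $\E(\|R_k\|^21_{\mathcal B_k})\to0$. Therefore $\E\|R_1\gamma_j\|^2=O(y_n^{1/2})$ and
\[
\|y_n\hA/\phi(y_n)-\hS\|=\|\bar R\|\le Cy_n^{-1/4}\|\hS\|+\frac1m\sum_k\|R_k\|1_{\mathcal B_k}\pto0 .
\]
This gives the eigenvalue claim. For the eigenvectors, pass to a subsequence on which $c_n$ converges. If the limit is positive, the Davis--Kahan theorem suffices. If it is zero, apply Lemma~\ref{lem.pert} to $(\hS+\bar R,\Lambda)$ and $(\hS,\Lambda)$, and use (\ref{KL}) and (\ref{avg}). \qed

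\subsection{The limiting operator}

We use the standard free product of $m$ copies of $L^2(\nu_0)$. Let $\cK$ be the space of mean-zero functions in $L^2(\nu_0)$, let $\cK_1,\ldots,\cK_m$ be copies of it, and let $\Omega$ be a unit vector. Set
\[
\cH=\real\Omega\oplus\bigoplus_{l\ge1}\ \bigoplus_{k_1\ne k_2,\ldots,k_{l-1}\ne k_l}\cK_{k_1}\otimes\cdots\otimes\cK_{k_l}.
\]
Let $Q_k$ be the projection onto the span of $\Omega$ and the tensors with $k_1\ne k$. The projections $I-Q_k$ are mutually orthogonal. Identifying $L^2(\nu_0)$ with $\real\oplus\cK_k$, we have $\cH=L^2(\nu_0)\otimes Q_k\cH$. Define $w_k=w\otimes I$ in this decomposition. The $w_k$ are free with law $\nu_0$, and $\langle\Omega,\cdot\,\Omega\rangle$ is a faithful trace on the $C^*$-algebra that they generate. Let $P_\Omega$ be the projection onto $\Omega$, and put
\[
d_\lambda=I+(\sqrt\lambda-1)P_\Omega,\qquad a(\lambda)=\sum_{k=1}^m\phi(d_\lambda w_kd_\lambda),\qquad z_*=\max{\rm spec}\,a(1).
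\]
The difference $a(\lambda)-a(1)$ has finite rank for polynomial $\phi$, so it is compact for continuous $\phi$. Hence the spectrum of $a(\lambda)$ above $z_*$ consists of isolated eigenvalues of finite multiplicity. Let $W_k=\Lambda^{-1/2}\hS_k\Lambda^{-1/2}$.

\begin{lem}\label{lem.limit}
Assume (C1) and (C3), fix $m\ge1$, and let $p/b\to y\in(0,\infty)$. For continuous functions $\phi$ and $h$, the following hold in probability.
\begin{itemize}
\item[(a)] The norm of $\sum_k\phi(W_k)$ tends to $\|a(1)\|$, and its largest eigenvalue tends to $z_*$.
\item[(b)] $\gamma_i^\top h(m\hA)\gamma_l\to1_{\{i=l\}}\langle\Omega,h(a(\lambda_i))\Omega\rangle$ for $i,l\le r+1$.
\item[(c)] For fixed $i$, the $i$th largest eigenvalue of $m\hA$ tends to the $i$th largest eigenvalue of $\bigoplus_{l\le r}a(\lambda_l)$ above $z_*$, counted with multiplicity. If there are fewer than $i$ of these, it tends to $z_*$.
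\end{itemize}
\end{lem}

\begin{proof}
{\it Step 1: traces and norms.} We claim that, for every noncommutative polynomial $P$,
\begin{equation}\label{strong}
p^{-1}\tr P(W_1,\ldots,W_m)\pto\langle\Omega,P(w_1,\ldots,w_m)\Omega\rangle,\qquad \|P(W)\|\pto\|P(w)\| .
\end{equation}
Let $N=p+b$, and let $\Pi$ project onto the first $p$ coordinates of $\real^N$. Take independent GOE matrices with off-diagonal variance $1/N$. In the $k$th, replace the upper right $p\times b$ block and its transpose by the standardized scores of block $k$, divided by $\sqrt N$. Call the result $V_k$. Then $W_k\oplus0=(N/b)\Pi V_k(I-\Pi)V_k\Pi$.

The family $(\Pi,V_1,\ldots,V_m)$ converges in normalized trace to a free family consisting of a projection and semicircular elements (Anderson, Guionnet and Zeitouni, 2010, Theorem~5.4.5). The limit does not depend on the law of the scores. For Gaussian scores the $W_k$ are independent Wishart matrices, which are asymptotically free. This gives the first limit in (\ref{strong}). For the second we combine three known results.
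\begin{itemize}
\item For GOE matrices $V_k$, the norm of every polynomial in $(\Pi,V_1,\ldots,V_m)$ converges almost surely to the norm of its free limit (Fan, Sun and Wang, 2021, Section~4.2).
\item Given convergence in trace, this norm convergence is equivalent to the following property. For all Hermitian matrices $C_0,C',C_k$ of a fixed size, the spectrum of $Y=C_0\otimes I+C'\otimes\Pi+\sum_kC_k\otimes V_k$ eventually lies in any neighborhood of the spectrum of its free limit (Haagerup and Thorbj\o rnsen, 2005; Male, 2012).
\item Let $Y$ be Hermitian of size $N'$, and let $Y-\E Y$ be a sum of independent centered Hermitian matrices of norm at most $R$. Put $\sigma^2=\|\E(Y-\E Y)^2\|$ and $\sigma_*^2=\sup_{\|u\|=\|v\|=1}\E|\langle u,(Y-\E Y)v\rangle|^2$. With probability at least $1-N'e^{-t}$, the spectrum of $Y$ is within Hausdorff distance $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$ of that of the Gaussian matrix with the same mean and covariance (Brailovskaya and van Handel, 2024, Section~2.2.1).
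\end{itemize}
We may pass to a subsequence on which $N$ increases strictly. Set to zero the entries of $\sqrt NV_k$ that exceed $\log N$ in absolute value, and rescale to the original variances. The entries stay centered by symmetry. Almost surely, for large $N$, this only multiplies $W_k$ by $1+o(1)$. Now $\sigma=O(1)$, $\sigma_*=O(N^{-1/2})$ and $R=O(N^{-1/2}\log N)$. The third result with $t=\log^2N$ and the Borel--Cantelli lemma transfer the spectral property from the GOE to the $V_k$. This proves (\ref{strong}). Part (a) follows by polynomial approximation, after adding a constant to $\phi$ in the case of the largest eigenvalue.

{\it Step 2: entries.} Every moment of $\|W_k\|$ is bounded, by (\ref{KL}). The coordinates of the standardized data are exchangeable. Hence $\E P(W)_{ii}=p^{-1}\E\,\tr P(W)$, and $\E P(W)_{il}^2\le\E\|P(W)\|^2/(p-1)\to0$ for $i\ne l$.

Remove from one $W_k$ the term $zz^\top/b$ of one observation. The change in $P(W)_{ii}$ is a sum of boundedly many terms
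\[
b^{-1}(\gamma_i^\top M_0z)(z^\top M_q\gamma_i)\prod_{0<l<q}(z^\top M_lz/b),
\]
where the $M_l$ are independent of $z$ and their norms have bounded moments. By H\"older's inequality each term has $L^2$ norm $O(1/b)$. The Efron--Stein inequality gives $\var\{P(W)_{ii}\}=O(1/b)$. Therefore $P(W)_{il}\pto1_{\{i=l\}}\langle\Omega,P(w)\Omega\rangle$.

Since $\Lambda^{1/2}=I+\sum_{l\le r}(\sqrt{\lambda_l}-1)\gamma_l\gamma_l^\top$, the entries with indices at most $r+1$ of any word in $\Lambda^{1/2}$ and the $W_k$ are polynomials in entries of this kind. They converge to the corresponding inner products on $\cH^{\oplus(r+1)}$. Here $W_k$ corresponds to $\bigoplus_lw_k$, $\Lambda^{1/2}$ to $\bigoplus_ld_{\lambda_l}$, and $\gamma_l$ to the $l$th copy of $\Omega$. This proves (b) for polynomials, and uniform approximation gives the general case.

{\it Step 3: eigenvalues.} First let $\phi$ be a polynomial, and put $A_0=\sum_k\phi(W_k)$. Expanding $\Lambda^{1/2}$ gives $m\hA=A_0+UJU^\top$. Here $J$ is a fixed symmetric matrix, and each of the finitely many columns of $U$ is a fixed word applied to some $\gamma_l$. The same identity holds for the limiting operators.

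Fix $z>z_*$. With probability tending to one, $z-A_0$ is positive definite. The number of eigenvalues of $m\hA$ above $z$ then equals the number of eigenvalues above one of $(z-A_0)^{-1/2}UJU^\top(z-A_0)^{-1/2}$. This matrix has the same nonzero eigenvalues as $M^{1/2}JM^{1/2}$, where $M=U^\top(z-A_0)^{-1}U$. By Step~2 and (a), the fixed-size matrix $M$ converges to its analogue for the limiting operators. If $z$ is not an eigenvalue of any $a(\lambda_l)$, the limit of $M^{1/2}JM^{1/2}$ does not have the eigenvalue one, so the counts converge.

By faithfulness, $z_*$ is in the support of the limiting spectral distribution of $A_0$. As $UJU^\top$ has bounded rank, the number of eigenvalues of $m\hA$ above any $z<z_*$ diverges. This proves (c) for polynomials. The limit in (c) is the maximum of $z_*$ and the $i$th min--max value of $\bigoplus_la(\lambda_l)$. If $\phi$ changes uniformly by $\delta$ on an interval containing all the spectra, this limit and the eigenvalues of $m\hA$ change by at most $m\delta$. So (c) extends to continuous $\phi$.
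\end{proof}

\subsection{Proof of Theorem~\ref{thm.phase}}

Write $\lambda=\lambda_j$ and $\theta=\theta_j$. On $L^2(\nu_0)=\real\oplus\cK$, decompose
\[
\phi(w)=\begin{pmatrix}\alpha_0&\eta_0^\top\\ \eta_0&B_0\end{pmatrix},\qquad
\phi(dwd)=\begin{pmatrix}\alpha_j&\eta_j^\top\\ \eta_j&B_j\end{pmatrix}.
\]
For $i\in\{0,j\}$, Lemma~\ref{lem.nu}(b) gives $B_i\preceq\phi(t_i)$ and $\|\eta_i\|^2=\var_i(\phi)>0$. For $\omega$ above the spectrum of $B_i$, let $h_i(\omega)=\alpha_i+\langle\eta_i,(\omega-B_i)^{-1}\eta_i\rangle$. For $\omega>\phi(t_i)$, Schur's formula and its derivative give
\begin{equation}\label{schur}
h_i(\omega)=\omega-1/G_i(\omega),\qquad -h_i'(\omega)=\|(\omega-B_i)^{-1}\eta_i\|^2=v_i(\omega).
\end{equation}
Thus $H(\omega)=\omega+(m-1)h_0(\omega)$ and $H'=1-(m-1)v_0$, and $v_0$ decreases strictly to zero. The density of $\nu_0$ vanishes like a square root at $t_0$, and $\phi'(t_0)>0$. So as $\omega\downarrow\phi(t_0)$, $G_0$ stays bounded while $\E_0f_\omega^2\to\infty$. Hence $\omega_*$ exists and is unique, and $H$ decreases to the left of $\omega_*$ and increases to the right.

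\medskip\noindent\textbf{Step 1: a Schur complement of $a(1)$.}
Steps 1 and 2 rederive, in the form needed below, the known description of the edge of a free sum (see Lehner, 2001). Let $\cG=\real\Omega\oplus\cK_1\oplus\cdots\oplus\cK_m$, and let $\cN_k$ be the span of the tensors of positive length whose last index is not $k$. Then $\cG^\perp=\bigoplus_k\cN_k\otimes\cK_k$. Let $\eta_0^{(k)}$ be the copy of $\eta_0$ in $\cK_k$, and put $\zeta_k=\sum_{l\ne k}\eta_0^{(l)}$. For $\xi\in\cK_k$ and $u\in\cN_k$, with the convention $\Omega\otimes\xi=\xi$,
\begin{align*}
a(1)\Omega&=m\alpha_0\Omega+\textstyle\sum_l\eta_0^{(l)},\qquad\quad a(1)(u\otimes\xi)=\{a(1)u\}\otimes\xi,\\
a(1)\xi&=\langle\eta_0,\xi\rangle\Omega+\{B_0+(m-1)\alpha_0\}\xi+\zeta_k\otimes\xi .
\end{align*}
Let $T_k$ be the compression of $a(1)$ to $\cN_k$. For $z>z_*$, define
\[
\omega(z)=z-(m-1)\alpha_0-\langle\zeta_k,(z-T_k)^{-1}\zeta_k\rangle .
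\]
By symmetry this does not depend on $k$. It is continuous and increases strictly to infinity. The displayed action shows that the Schur complement of $z-a(1)$ onto $\cG$ is $\mathcal M_0(z)$, where
\[
\mathcal M_i(z)=\begin{pmatrix}
z-m\alpha_i&-\eta_i^\top&\cdots&-\eta_i^\top\\
-\eta_i&\omega(z)-B_i&&\\
\vdots&&\ddots&\\
-\eta_i&&&\omega(z)-B_i
\end{pmatrix}.
\]
In particular $\mathcal M_0(z)\succeq z-z_*$.

\medskip\noindent\textbf{Step 2: identification of $\omega(z)$ and $z_*$.}
The operator $T_k$ is block diagonal for $\cN_k=\bigoplus_{l\ne k}\{\cK_l\oplus(\cN_l\otimes\cK_l)\}$. The Schur complement of the $l$th block of $z-T_k$ onto $\cK_l$ is again $\omega(z)-B_0$. Hence $\omega(z)=z-(m-1)h_0(\omega(z))$. Eliminating $\cK_2,\ldots,\cK_m$ from $\mathcal M_0(z)$ now leaves $\omega(z)-\phi(w)$, which is therefore at least $z-z_*$. So $\omega(z)>\phi(t_0)$ and $H(\omega(z))=z$. Since $\omega(\cdot)$ increases, its values lie where $H$ increases. Thus $\omega(z)>\omega_*$ and $z_*\ge H(\omega_*)$.

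Conversely, for $\omega>\phi(t_0)$, the Cauchy--Schwarz inequality gives $\langle1,u\rangle^2\le G_0(\omega)\langle u,\{\omega-\phi(w)\}u\rangle$ for all $u\in L^2(\nu_0)$. This means that $\omega-\phi(w_k)\succeq Q_k/G_0(\omega)$. Summing over $k$ and using $\sum_kQ_k\succeq m-1$ gives $a(1)\preceq H(\omega)$. Therefore $z_*=H(\omega_*)$, and $\omega(\cdot)$ is the inverse of $H:(\omega_*,\infty)\to(z_*,\infty)$.

\medskip\noindent\textbf{Step 3: the spectrum of $a(\lambda)$.}
The space $\real\Omega\oplus\cK_k$ is invariant under $w_k$ and $d_\lambda$, and $d_\lambda$ is the identity on its complement. So $\phi(d_\lambda w_kd_\lambda)-\phi(w_k)$ equals $\phi(dwd)-\phi(w)$ on this space and vanishes on the complement. It follows that the Schur complement of $z-a(\lambda)$ onto $\cG$ is $\mathcal M_j(z)$.

Let $\omega>\omega_*$ lie above the spectrum of $B_j$, and let $z=H(\omega)$. Eliminating all the $\cK_k$ from $\mathcal M_j(z)$ leaves the scalar
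\[
\Psi_j(\omega)=H(\omega)-mh_j(\omega).
\]
This function increases strictly to infinity. The point $z$ is an eigenvalue of $a(\lambda)$ exactly when $\Psi_j(\omega)=0$, and it is then simple. Otherwise
\begin{equation}\label{res}
\langle\Omega,\{z-a(\lambda)\}^{-1}\Omega\rangle=1/\Psi_j(\omega).
\end{equation}
On the interval in (\ref{root}), (\ref{schur}) gives $\Psi_j=m/G_j-(m-1)/G_0$ and $\Psi_j'=H'+mv_j$. So (\ref{root}) has at most one solution. If $\phi(t_j)>\omega_*$, then $t_j$ is an atom of $\nu_j$, and $G_j(\omega)\to\infty$ as $\omega\downarrow\phi(t_j)$. In that case $\Psi_j$ is negative near $\phi(t_j)$, and a solution exists. There are now two possibilities.

If $\omega_j$ exists, then $H(\omega_j)$ is the largest eigenvalue of $a(\lambda)$ and is simple. By (\ref{res}), the spectral measure of $\Omega$ gives it the mass
\begin{equation}\label{mass}
\frac{H'(\omega_j)}{\Psi_j'(\omega_j)}=\frac{1-(m-1)v_0(\omega_j)}{1-(m-1)v_0(\omega_j)+mv_j(\omega_j)} .
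\end{equation}

If $\omega_j$ does not exist, then $\phi(t_j)\le\omega_*$ and $\Psi_j>0$ on $(\omega_*,\infty)$. So $a(\lambda)$ has no spectrum above $z_*$. As $\omega\downarrow\omega_*$, we have $H(\omega)-z_*=O\{(\omega-\omega_*)^2\}$. Also $\Psi_j(\omega)\ge(\omega-\omega_*)/C$, because $\Psi_j'\ge mv_j$. By (\ref{res}), the spectral mass of $\Omega$ at $z_*$ is $\lim\{H(\omega)-z_*\}/\Psi_j(\omega)=0$.

Finally, let $\phi$ be concave. Then $\phi(dwd)\preceq\phi(t_0)+\phi'(t_0)(dwd-t_0)$. The compressions of $dwd$ and $w$ to $\cK$ agree and are at most $t_0$. Hence $B_j\preceq\phi(t_0)$, and the scalar reduction applies on all of $(\omega_*,\infty)$. So $a(\lambda)$ has at most one eigenvalue above $z_*$.

\medskip\noindent\textbf{Step 4: ordering, and parts 1 and 2.}
Suppose that $\omega_j$ exists and $1\le i<j$. We claim that $\omega_i$ exists and exceeds $\omega_j$. If $\phi(t_i)\ge\omega_j$, this follows from Step~3. Otherwise Lemma~\ref{lem.nu}(d) gives $G_i(\omega_j)>G_j(\omega_j)$, so $\Psi_i(\omega_j)<0$, and the claim follows again.

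Let $j=1$ or let $\phi$ be concave. If $\omega_j$ exists, the claim shows that $H(\omega_j)$ is the $j$th largest eigenvalue of $\bigoplus_la(\lambda_l)$ and is simple. By Lemma~\ref{lem.limit}(c), $m\phi(\hl_j)$ tends to it and stays separated from the other eigenvalues of $m\hA$. Apply Lemma~\ref{lem.limit}(b) with $h$ equal to one near $H(\omega_j)$ and supported in a small neighborhood of that point. It shows that $(\hg_j^\top\gamma_j)^2$ tends to (\ref{mass}), which is part~1.

If $\omega_j$ does not exist, fewer than $j$ eigenvalues lie above $z_*$, so $m\phi(\hl_j)\pto z_*$. For any continuous $h\ge0$ equal to one near $z_*$, we then have $(\hg_j^\top\gamma_j)^2\le\gamma_j^\top h(m\hA)\gamma_j$ with probability tending to one. The limit of the right side can be made arbitrarily small, since there is no spectral mass at $z_*$. This is part~2.

\medskip\noindent\textbf{Step 5: part 3.}
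Let $\theta^2<y$, so that $\nu_j=L_j\nu_0$. A solution of (\ref{root}) exists exactly when $\Psi_j(\omega_*)<0$, that is, when $G_j(\omega_*)/G_0(\omega_*)-1>1/(m-1)$. By (\ref{stieltjes}) at $s=y/\theta$, we have $\E_0L_j^2=\E_jL_j=y/(y-\theta^2)$. The Cauchy--Schwarz inequality gives
\[
\frac{G_j(\omega_*)}{G_0(\omega_*)}-1=\cov_0\left\{L_j,\frac{f_{\omega_*}}{G_0(\omega_*)}\right\}
\le\left\{\frac{\theta^2}{(y-\theta^2)(m-1)}\right\}^{1/2}.
\]
The right side is at most $1/(m-1)$ when $\theta^2\le c$. At $\theta^2=c$, the two functions in the covariance have the same mean and the same variance. Equality would force them to coincide, and then $\phi$ would be affine on the support of $\nu_0$. So the inequality is strict at $\theta=\sqrt c$. The left side is continuous in $\theta<\sqrt y$, which proves part~3. \qed

\subsection{Proof of Theorem~\ref{thm.main}}

Write $\lambda=\lambda_j$ and $\theta=\theta_j$. We use the following observation twice. Suppose that $\xi_1,\ldots,\xi_N\in\real^{p-r}$ are independent and identically distributed, with a law invariant under signed permutations of the coordinates and with $\E\|\xi_1\|^2$ bounded. Their mean is zero and their covariance is a multiple of the identity. So $N^{-1}\sum_{k\ne l}\xi_k^\top\xi_l$ has mean zero and variance at most $2(\E\|\xi_1\|^2)^2/(p-r)$. Thus
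\begin{equation}\label{pyth}
\frac1N\Big\|\sum_k\xi_k\Big\|^2=\frac1N\sum_k\|\xi_k\|^2+o_P(1).
\end{equation}

\medskip\noindent\textbf{Standard PCA.}
We first verify the familiar limit
\begin{equation}\label{pca}
c_n^{-1}\tan^2\angle(\tg_j,\gamma_j)\pto\lambda/(\theta^2-c).
\end{equation}
For $c>0$, apply Lemma~\ref{lem.limit} with one block and $\phi(u)=u$, together with Lemma~\ref{lem.nu}(b) for $y=c$. Then $\tl_j$ is separated from the other eigenvalues, and $(\tg_j^\top\gamma_j)^2\pto(\theta^2-c)/\{\theta(\theta+c)\}$. This is (\ref{pca}).

For $c=0$, apply (\ref{pyth}) to the $n$ copies of $p^{-1/2}(\gamma_j^\top X)(\gamma_i^\top X)_{i>r}$. Their squared norms have bounded variance and mean tending to $\lambda$. Hence $\sum_{i>r}\hS_{ij}^2=\{\lambda+o_P(1)\}p/n$. The remaining off-diagonal entries of column $j$ contribute $O_P(1/n)$. Lemma~\ref{lem.pert} and (\ref{KL}) give (\ref{pca}).

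\medskip\noindent\textbf{Case 1.}
By Theorem~\ref{thm.equiv}, $|\angle(\hg_j,\gamma_j)-\angle(\tg_j,\gamma_j)|=o_P(\sqrt{c_n})$. With (\ref{pca}), this gives $\RE_j\pto1$.

\medskip\noindent\textbf{Case 2.}
Put $\nu_{r+1}=\nu_0$. Lemma~\ref{lem.limit}(b) for one block, with the moment bounds (\ref{growth}) and (\ref{KL}), gives
\begin{equation}\label{oneblock}
\{\phi(\hS_1)^q\}_{il}\to1_{\{i=l\}}\E_i\phi^q\quad\mbox{in }L^2,\qquad q=1,2,\quad i,l\le r+1 .
\end{equation}
The matrix $D=\E\phi(\hS_1)$ is diagonal, and its last $p-r$ diagonal entries are equal. By (\ref{oneblock}) and Lemma~\ref{lem.nu}(d), its diagonal entries tend to $\E_1\phi>\cdots>\E_r\phi>\E_0\phi$.

We next show that $\|\hA-D\|\pto0$, however slowly $m$ diverges. The matrix $\hS_k-W_k$ has rank at most $2r$. A Lipschitz function of symmetric matrices is Lipschitz in the Frobenius norm with the same constant. Since $\phi'$ grows polynomially, $\E\|\phi(\hS_k)-\phi(W_k)\|_F^2$ is bounded. The average of these $m$ differences is therefore within $O_P(m^{-1/2})$ of its mean. Also $\E\phi(W_k)=\{\alpha_0+o(1)\}I$, where $\alpha_0=\E_0\phi$.

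It remains to treat the average of the $\phi(W_k)$. In the free product of $M$ copies, $u_k=\phi(w_k)-\alpha_0$ satisfies $Q_ku_kQ_k=0$, so $u_k=(I-Q_k)u_k+Q_ku_k(I-Q_k)$. The orthogonality of the $I-Q_k$ gives $\|\sum_{k\le M}u_k\|\le2\sqrt M\|u_1\|$, as in Voiculescu (1986). Divide the $m$ blocks into groups of size $M$, with fewer than $M$ left over. The triangle inequality, Lemma~\ref{lem.limit}(a) and uniform integrability give
\[
\limsup_n\E\Big\|\frac1m\sum_k\phi(W_k)-\alpha_0I\Big\|\le C/\sqrt M .
\]
Letting $M\to\infty$ proves that $\|\hA-D\|\pto0$.

Apply (\ref{pyth}) to $\xi_k=(\phi(\hS_k)_{ij})_{i>r}$. By (\ref{oneblock}), $\|\xi_1\|^2\to\var_j(\phi)$ in $L^1$. Hence $m\sum_{i>r}\hA_{ij}^2\pto\var_j(\phi)$. For $i\le r$ with $i\ne j$, we have $m\E\hA_{ij}^2=\E\phi(\hS_1)_{ij}^2\to0$. Lemma~\ref{lem.pert} now yields
\[
m\tan^2\angle(\hg_j,\gamma_j)\pto\frac{\var_j(\phi)}{(\E_j\phi-\E_0\phi)^2}.
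\]
Together with (\ref{pca}), this gives
\begin{equation}\label{case2}
e_j=\frac{y\lambda}{\theta^2}\cdot\frac{(\E_j\phi-\E_0\phi)^2}{\var_j(\phi)} .
\end{equation}
By Lemma~\ref{lem.nu}(c), this is (\ref{corr}). The bound $e_j\le1$ and its equality case follow from the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Case 3.}
The formula follows from Theorem~\ref{thm.phase} and (\ref{pca}). To compare it with one, suppose that $\omega_j$ exists. Put $\kappa=(\theta^2-c)/(c\lambda)$ and $F=f_{\omega_j}/G_j(\omega_j)$. Then $\E_jF=1$, and $\E_0F=(m-1)/m$ by (\ref{root}). Hence
\[
\kappa e_j\var_j(F)=1-\frac m{m-1}\E_0F^2 .
\]
By (\ref{tilt}), this can be written as $\kappa(1-e_j)\var_j(F)=\E_j(\pi F^2)-(1+\kappa)$, where
\[
\pi(x)=\kappa+\frac m{m-1}\left\{1-\frac{\theta(x-\lambda)}{y\lambda}\right\}=\frac{\theta\{t(m\theta)-x\}}{(m-1)c\lambda}.
\]
On the support of $\nu_j$ we have $\pi\ge\kappa>0$. Since $m\theta>\sqrt y$, (\ref{stieltjes}) gives $g_j(t(m\theta))=1/\{(m-1)(\theta+c)\}$. So $\E_j(1/\pi)=c\lambda/\{\theta(\theta+c)\}=1/(1+\kappa)$. Completing the square gives an exact expression for the loss:
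\[
1-e_j=\frac1{\kappa\,\var_j(F)}\,\E_j\left[\pi\Big(F-\frac{1+\kappa}{\pi}\Big)^2\right].
\]
Thus $e_j\le1$. Equality forces $\omega_j-\phi$ to be proportional to $\pi$ on the support of $\nu_j$, so $\phi$ is affine there.

Conversely, the existence of $\omega_j$ and the value of $e_j$ depend only on the restriction of $\phi$ to the support of $\nu_j$, which contains that of $\nu_0$. They are unchanged by increasing affine transformations of $\phi$. If $\phi$ is affine on this support, $e_j$ is therefore the same as for $\phi(u)=u$. For that choice $\hA=\hS$, so $e_j=1$.

The final equivalence follows by passing to subsequences on which $mp/n$ converges in $[0,\infty]$, because the support of $\nu_j$ contains an interval. \qed

\subsection{Proof of Corollary~\ref{cor.hm}}

Write $\lambda=\lambda_j$, $\theta=\theta_j$ and $t=t(s)$. By (\ref{stieltjes}), $1/g_j(t)=t-\lambda-\lambda y/s$, and $dt/ds=1-y/s^2$. Hence
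\begin{equation}\label{resvar}
g_j(t)-g_0(t)=\frac{\theta g_j(t)}s,\qquad
\var_j\Big(\frac1{t-x}\Big)=-g_j'(t)-g_j(t)^2=\frac{\lambda y\,g_j(t)^2}{s^2-y}.
\end{equation}

For part~1, take $s<-\sqrt y$ with $t(s)=-\epsilon$, so that $|s|+y/|s|=1+y+\epsilon$. Then (\ref{case2}) and (\ref{resvar}) give $e_j=1-y/s^2$, which is (\ref{hm}). As $\epsilon\downarrow0$, $|s|\to\max(1,y)$. Further,
\[
\frac{|s|}{\sqrt y}+\frac{\sqrt y}{|s|}=\frac{1+y+\epsilon}{\sqrt y}\ge2\sqrt{1+\epsilon},
\]
with equality at $y=1+\epsilon$. So the largest value of $\sqrt y/|s|$ is $\sqrt{1+\epsilon}-\sqrt\epsilon$, which gives (\ref{worst}).

For part~2, $y<1$ and $\Sigma\succeq I$. By Bai and Yin (1993), the smallest eigenvalue of $W_k$ tends to $(1-\sqrt y)^2$. So with probability tending to one, all $\hS_k$ have spectrum above $\delta=(1-\sqrt y)^2/2$. Replace $-1/x$ on $[0,\delta]$ by its second-order Taylor polynomial at $\delta$. Up to an additive constant, the result is concave and satisfies (C2). We may therefore apply Theorem~\ref{thm.phase} with $\phi(x)=-1/x$.

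Parametrize $\omega>\phi(t_0)$ by $\omega=-u/\{(1+u)(1+yu)\}$, which decreases in $u\in(-1,y^{-1/2})$. The condition $\omega>\phi(t_j)$ becomes $\theta u<1$. With $t=t(1/u)$ we have $f_\omega(x)=t^2/(t-x)-t$. So (\ref{stieltjes}) and (\ref{resvar}) give
\[
\frac{G_j}{G_0}=\frac\lambda{1-\theta u},\qquad v_0=\frac{y(1+u)^2}{1-yu^2},\qquad v_j=\frac{v_0}\lambda ,
\]
and these extend to $u=0$ by continuity. The equation in (\ref{root}) forces $1+u=\lambda/(m\theta)$, and this $u$ lies in $(-1,1/\theta)$. It corresponds to some $\omega>\omega_*$ exactly when $1-yu^2>(m-1)y(1+u)^2$. By Theorem~\ref{thm.phase}, the limit of $\cot^2\angle(\hg_j,\gamma_j)$ is therefore the positive part of
\[
\frac{\lambda\{1-yu^2-(m-1)y(1+u)^2\}}{my(1+u)^2}=\frac{\theta^2\{1-(m-1)c\}-c}{c\lambda}.
\]
This completes the proof. \qed

\end{document}
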